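\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\kw}{k_{\mathrm{win}}}
\newcommand{\kp}{k_{\mathrm{perm}}}
\newcommand{\kb}{k_{\mathrm{blk}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\title{The Cost of Delays in Universal Secure\\ Multiplex Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without delays, one precoder can keep $(n-\mu)m$ of the $nm$ symbols in a block of $m\geq n$ time slots perfectly secret from $\mu$ tapped links of every time-invariant linear network. We allow the network to contain up to $\nu$ unit-delay links, where $1\leq\nu\leq m$. If the eavesdropper may change links between blocks, then no encoder, linear or not, keeps more than $(n-\mu)(m-\nu)$ symbols perfectly secret in all such networks. An explicit linear precoder attains this bound over every finite field once $m-\nu\geq 4n(\nu+1)$. If she never changes links, the optimum for all sufficiently large $m$ is $(n-\mu)m-\nu$, or $(n-\mu)m$ if she also stops listening at the end of the block. For $n-\mu\geq2$, a linear precoder over $\F_q$ can attain $(n-\mu)m-\nu$ against the eavesdropper who keeps listening only if $m>q^{1/4}$.
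\end{abstract}

\section{Introduction}\label{sec1}
Secure network coding \cite{CY} hides a message from an eavesdropper, Eve, who taps $\mu$ links of a network carrying $n$ symbols of $\F_q$ per time slot. Silva and Kschischang \cite{SK} showed that the source need not know the network. If it encodes over $m\geq n$ slots with a maximum rank distance (MRD) code, then $(n-\mu)m$ symbols are perfectly secret whatever the linear network code is. Such a scheme is called universal secure, and its rate equals that of the best scheme for a known network. In secure multiplex coding \cite{KYO}, the remaining symbols carry further independent messages, and every small enough collection of messages is kept secret. Matsumoto and Hayashi \cite{MH} achieved this in networks with a random invertible linear precoder. Kurihara et~al.\ \cite{KMU} later gave an explicit precoder for $n$ messages of $m\geq 2n$ symbols each.

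The model of \cite{MH} admits cycles and links with unit delay. In contrast, in \cite{SK,KMU,MM} and in the journal version \cite{MH17} of \cite{MH}, Eve sees one constant matrix applied to each slot separately. In \cite{SMU,MK} this matrix may change with time, but the network still has no memory. With delays Eve sees a convolution, and the rank-metric arguments no longer apply. The proof in \cite{MH} takes a union bound over the sets of tapped links in one network. It gives a distribution of precoders that is good for each network, but it does not give one precoder that is good for all of them. No such precoder exists, because with $m-1$ delays a single link can carry any linear function of the block in its last slot. We therefore ask how many symbols one encoder can keep perfectly secret in all time-invariant networks with at most $\nu$ unit-delay links.

Part of a block is still inside such a network after the last slot, so the answer depends on what Eve does then. In the \emph{window model} she stops listening. This gives the $\mu m\times nm$ eavesdropping matrix of \cite{MH}. In the \emph{permanent model} she stays on the same links. In the \emph{blockwise model} she may choose new links for the next block. This is the traditional eavesdropping model of \cite{MH} applied to consecutive blocks. Put $d=n-\mu$. We shall show that, over every finite field and for all sufficiently large $m$, the largest numbers of secret symbols are
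\[
\kw=dm,\qquad \kp=dm-\nu,\qquad \kb=d(m-\nu).
\]
The upper bounds hold for all stochastic encoders and are attained by linear ones. These results compare with earlier work as follows.
\begin{itemize}
\item Unlike in \cite{SK}, universality has a cost. A precoder designed for one network protects $dm-\nu$ symbols in the blockwise model if $q$ is large enough. For a universal scheme each delay costs $d$ symbols instead of one.
\item The value $d(m-\nu)$ is attained explicitly as soon as $m-\nu\geq4n(\nu+1)$, and the construction extends to multiplexing with longer blocks (Theorems \ref{thm:mux} and \ref{thm:main}). For $m\geq n\nu+\mu d$, the random precoder of \cite{MH} is unlikely to be universal secure in this model beyond $dm-n\nu-\mu d+O(1)$ symbols (Proposition \ref{prop:random}).
\item In the blockwise model we find the exact block length at which secrecy first becomes possible. For fixed $d$ and $n\to\infty$, with $n$ dividing $m-\nu$, the optimal rate is a staircase: every $m/n$ delays are worth one more tapped link (Theorem \ref{thm:short}).
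\item Without delays, $m=n$ suffices for every $q$. In the permanent model with $d\geq2$ and $\nu\geq1$, an optimal linear scheme needs $m>q^{1/4}$. For fixed $n$ and $\nu$, a block length polynomial in $q$ is enough (Theorems \ref{thm:long} and \ref{thm:field}).
\end{itemize}
For fixed $\nu$ all three rates tend to $d$ as $m\to\infty$, in agreement with the capacity theorem of \cite{MH}.

Section \ref{sec2} fixes the model and recalls the algebraic tools. Section \ref{sec3} treats the blockwise model, and Section \ref{sec4} the other two. Section \ref{sec5} concludes with what remains open.

\section{Preliminary}\label{sec2}
\subsection{Model of a network with delays}
Throughout, $1\leq\mu<n$, $d=n-\mu$ and $1\leq\nu\leq m$. The source sends a column vector $x_t\in\F_q^n$ in each slot $t=0,\ldots,m-1$, and $x_t=0$ for $t\geq m$. We identify the block with $x=\sum_t x_tD^t\in\X_m$, where $\X_r$ is the space of vectors in $\F_q[D]^n$ of degree less than $r$. The unit vectors are denoted by $\epsilon_1,\ldots,\epsilon_n$. The legitimate receivers are assumed to recover $x$.

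The network code is linear with time-invariant coefficients. At most $\nu$ links have unit delay, the others have none, and every directed cycle contains a delay. The contents $\sigma_t\in\F_q^\nu$ of the delay links and the symbols $z_t\in\F_q^\mu$ on the tapped links then satisfy
\begin{equation}\label{eq:sys}
\sigma_0=0,\qquad \sigma_{t+1}=A\sigma_t+Ux_t,\qquad z_t=C\sigma_t+Vx_t .
\end{equation}
We call $(A,U,C,V)$ a \emph{wiretap}. Every quadruple of matrices of these sizes occurs, at a node that receives $x_t$ and has $\nu$ unit-delay loops. Eve's observation is
\[
Z=\begin{cases}
(z_0,\ldots,z_{m-1})&\text{in the window model},\\
(z_t:t\geq0)&\text{in the permanent model},\\
(z_0,\ldots,z_{m-1},\sigma_m)&\text{in the blockwise model}.
\end{cases}
\]
Remark \ref{rem:stream} justifies the last line. Let $N\subseteq\X_m$ be the kernel of the linear map $x\mapsto Z$. A linear functional on $\X_m$ is \emph{observable} if, for some wiretap, it is a linear combination of the entries of $Z$. Equivalently, it vanishes on $N$ for that wiretap.

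\begin{definition}
A \emph{scheme} of size $k$ consists of a uniform message $S$ with $H(S)=k\log q$ and a random block $X\in\X_m$ of which $S$ is a function. It is \emph{universal secure} if $S$ is independent of $Z$ for every wiretap. The largest sizes of universal secure schemes in the three models are $\kw\geq\kp\geq\kb$. A scheme is \emph{linear} if $X$ is uniform and $S=\phi(X)$ for a linear surjection $\phi:\X_m\to\F_q^k$.
\end{definition}

A linear scheme is secure against a wiretap if and only if $\phi(N)=\F_q^k$. An equivalent condition is that $x\mapsto Z$ has the same image on $\ker\phi$ as on $\X_m$. A \emph{multiplex precoder} is a linear bijection from independent uniform messages $S_1,\ldots,S_T$, together with a possibly empty supplementary message $S_{T+1}$, to $\X_m$. Each collection $S_\I=(S_i:i\in\I)$ with $\I\subseteq\{1,\ldots,T\}$ is then the message of a linear scheme. We write $k_\I$ for its size.

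\subsection{Minimal bases}
A \emph{minimal basis} of a subspace of $\F_q(D)^a$ is a polynomial basis with the least sum of degrees. This sum is the \emph{order} of the subspace. We use the following results of Forney \cite{Forney}.
\begin{itemize}
\item A polynomial basis is minimal if and only if it can be completed to a unimodular matrix and its leading coefficient vectors are linearly independent. In particular, it stays independent at $D=0$.
\item A subspace and its orthogonal complement have the same order.
\item In a subspace of dimension $b$ and order $\kappa$, the polynomial vectors of degree less than $r$ form an $\F_q$-space of dimension $br-\kappa$ whenever $r\geq\kappa$.
\end{itemize}
Let the rows of a $\mu\times n$ matrix $B$ be a minimal basis, with degrees $\nu_l$ of sum at most $\nu$. The last two facts give the dimension of the kernel of $B$ on $\X_r$, and hence
\begin{equation}\label{eq:onto}
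B\X_r=\{w\in\F_q[D]^\mu:\deg w_l<r+\nu_l\text{ for all }l\}\qquad(r\geq\nu).
\end{equation}

\subsection{MRD matrices}
Call $H\in\F_{q^e}^{r\times n}$ an \emph{MRD matrix} if $HK_0$ is nonsingular for every $K_0\in\F_q^{n\times r}$ of rank $r$. If $\beta_1,\ldots,\beta_n\in\F_{q^e}$ are independent over $\F_q$, then the Moore matrix $(\beta_l^{q^i})_{0\leq i<r,\,1\leq l\leq n}$ is MRD \cite{Gab}. So MRD matrices exist for $e\geq n$.

For $e\geq2n$ there is an $n\times n$ matrix $H$ in which every set $\I$ of rows forms an MRD matrix $H_\I$. We call such a matrix \emph{totally MRD}. Following \cite{KMU}, bring an $n\times2n$ MRD matrix to the form $[I\ H]$. Multiply it by the block diagonal matrix with blocks $(\epsilon_i)_{i\notin\I}$ and $K_0$. The product is nonsingular, and its determinant is $\pm\det H_\I K_0$.

\section{Universal security in the blockwise model}\label{sec3}
\subsection{Observable functionals and invisible blocks}
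The converse bounds rest on the next lemma, whose first part is the criterion of Xiao and Massey \cite{XM}. In the second part, different functionals may be observed by different wiretaps.

\begin{lemma}\label{lem:fourier}
A random vector $Y$ over $\F_q$ is independent of $S$ if every linear combination of its entries is. Consequently, in each model, if all members of a linear space $\Lambda$ of functionals are observable, then every universal secure scheme has size $k\leq nm-\dim\Lambda$.
\end{lemma}

\noindent\emph{Proof.}
Every additive character of $Y$ is a function of one linear combination. So the Fourier transform of the distribution of $Y$ given $S$ does not depend on $S$. Now let $Y$ list the values at $X$ of a basis of $\Lambda$. Then $H(S)=H(S|Y)\leq H(X|Y)\leq(nm-\dim\Lambda)\log q$. \qed

\begin{remark}\label{rem:stream}
Suppose that independent messages are encoded independently in consecutive blocks, and that Eve assigns a set of $\mu$ links to each block in advance. By linearity, her whole record is a function of the vectors $(z_0,\ldots,z_{m-1},\sigma_m)$ that the blocks would produce separately from the zero state. So a universal secure scheme in the blockwise model keeps all the messages jointly secret. Conversely, if a scheme fails in this model, then by Lemma \ref{lem:fourier} some linear combination $c'(z_0,\ldots,z_{m-1})+c''(\sigma_m)$ depends on $S$. In a network with a further delay-free link carrying $c''(\sigma_t)$, Eve learns this combination by tapping that link in the next block.
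\end{remark}

The constructions rest on the following supply of blocks that Eve cannot see.

\begin{lemma}\label{lem:kernel}
For every wiretap there are $g_1,\ldots,g_d\in\F_q[D]^n$ and integers $\kappa_i\geq\deg g_i$ with the following properties. The vectors $g_i(0)$ are independent, $\sum_i\kappa_i\leq\nu$, and the input $g_i$ gives $z_t=0$ for all $t$. Moreover, $D^jg_i\in N$ for $0\leq j<m-\kappa_i$ in all three models.
\end{lemma}

\noindent\emph{Proof.}
A pair $(\sigma,g)$ of polynomial vectors solves Eq.\ (\ref{eq:sys}) with zero output if and only if
\[
\begin{pmatrix}I-DA&-DU\\ C&V\end{pmatrix}\begin{pmatrix}\sigma\\ g\end{pmatrix}=0 .
\]
The matrix has $\nu$ rows of degree at most one and $\mu$ constant rows. Its kernel over $\F_q(D)$ therefore has dimension at least $d$ and order at most $\nu$. Take $d$ vectors from a minimal basis of the kernel. Let $g_i$ be their input parts and $\kappa_i$ their degrees. The vectors are independent at $D=0$, where their state parts vanish, so the $g_i(0)$ are independent. The input $D^jg_i$ gives $\sigma_t=0$ for all $t>j+\kappa_i$, which proves the last claim. \qed

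\subsection{Description of the precoder}\label{sec32}
Put $s=m-\nu$. Suppose first that $s=ef$ with $e\geq n$ and $f\geq\nu+1$. Choose $\alpha$ with $\F_q(\alpha)=\F_{q^s}$, and a $d\times n$ MRD matrix $H$ over the subfield $\F_{q^e}$. Define
\begin{equation}\label{eq:scheme}
\phi(x)=Hx(\alpha)\in\F_{q^s}^d .
\end{equation}
This is the coset coding of \cite{SK} with three changes. A delay acts as multiplication by $\alpha$, the matrix $H$ lies in a small subfield, and the block has $\nu$ more slots than the degree of $\alpha$.

Fix a wiretap and let $K=[g_1\cdots g_d]$ be given by Lemma \ref{lem:kernel}. The polynomial $\det HK(D)\in\F_{q^e}[D]$ has degree at most $\nu$, and its constant term is nonzero because $H$ is MRD. Since $\alpha$ has degree $f>\nu$ over $\F_{q^e}$, the matrix $HK(\alpha)$ is nonsingular. For every $u\in\F_q[D]^d$ of degree less than $s$ we have $Ku\in N$ and $\phi(Ku)=HK(\alpha)u(\alpha)$. As $u(\alpha)$ runs through $\F_{q^s}^d$, the map $\phi$ is surjective on $N$. So the scheme is universal secure and has size $ds$.

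The factorization of $s$ is not needed when $s\geq4n(\nu+1)$. For $a,b\geq2$, every integer $s\geq4ab$ can be written as $e_1f_1+e_2f_2$ with $e_i\geq a$ and $f_i\geq b$. To see this, assume by symmetry that $a\leq b$, and take $f_2\equiv s\pmod a$ with $b\leq f_2<b+a$. Then $(a+1)f_2\leq3ab$, so $s-(a+1)f_2=af_1$ with $f_1\geq b$. Apply this with $(a,b)=(n,\nu+1)$. If $e_1f_1=e_2f_2$, we use the factorization $s=e_1(2f_1)$. Otherwise we take one map $H_ix(\alpha_i)$ for each summand. The minimal polynomials of $\alpha_1$ and $\alpha_2$ are distinct and have total degree $s$, so $u\mapsto(u(\alpha_1),u(\alpha_2))$ is bijective. The argument above then applies unchanged.

One precoder can serve all values of $\mu$ and all collections of messages at once.

\begin{theorem}\label{thm:mux}
Let $\tau\geq1$, $T=\tau n$, $k\geq8T(\nu+1)$ and $m=\tau k+\nu$. There is an explicit multiplex precoder for $T$ messages of $k$ symbols each, with $n\nu$ supplementary symbols, such that in the blockwise model
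\[
I(S_\I;Z)\leq\max\{0,\ k_\I-(n-\mu)(m-\nu)\}\log q
\]
for every $\mu$, every wiretap and every $\I$.
\end{theorem}

\noindent\emph{Proof.}
Let $\tilde x\in\F_q[D]^T$ have as its $t$-th coefficient the concatenation of $x_{\tau t},\ldots,x_{\tau t+\tau-1}$. Suppose that $k=ef$ with $e\geq2T$ and $f\geq\nu+1$. Choose $\alpha$ of degree $k$ over $\F_q$ and a totally MRD $T\times T$ matrix $H$ over $\F_{q^e}$. Let $S_1,\ldots,S_T$ be the entries of $H\tilde x(\alpha)$, and let $S_{T+1}$ consist of the last $\nu$ slots of $x$. This defines a bijection.

Let $\tilde K$ have the $\tau d$ columns $\widetilde{D^jg_i}$, where $0\leq j<\tau$ and $1\leq i\leq d$. Their degrees sum to at most $\sum_{i,j}\lfloor(j+\kappa_i)/\tau\rfloor=\sum_i\kappa_i\leq\nu$. The matrix $\tilde K(0)$ is block triangular with diagonal blocks $K(0)$, so it has rank $\tau d$. As before, $H_\I\tilde K(\alpha)$ is nonsingular whenever $|\I|=\tau d$. For $\deg u<k$, the vector $\tilde Ku$ corresponds to a combination of the $D^jg_i$ with $j<m-\nu$, which lies in $N$. Hence any $\tau d$ messages are jointly independent of $Z$. Each further message adds at most $k\log q$ to the mutual information. For general $k$, split $k$ into two summands as above, with $(a,b)=(2T,\nu+1)$. \qed

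\subsection{Optimality of the precoder}
\begin{theorem}\label{thm:main}
We have $\kb\leq d(m-\nu)$, even if only acyclic networks are allowed. A linear scheme attains this bound if $m-\nu\geq4n(\nu+1)$, and also if $m-\nu\geq n(\nu+1)$ and $n$ divides $m-\nu$.
\end{theorem}

\noindent\emph{Proof.}
The schemes were given in Section \ref{sec32}. For the converse, let $\Lambda$ consist of the functionals $c'+c''$, where $c'$ depends only on the first $\mu$ coordinates of the slots and $c''(x)=\sum_{t=m-\nu}^{m-1}c_tx_t$ for arbitrary row vectors $c_t$. Then $\dim\Lambda=\mu m+d\nu$.

Given such a functional, let $z_t$ be the first $\mu$ coordinates of $x_t$, and arrange the delay links in a chain:
\[
\sigma^{(i)}_{t+1}=\sigma^{(i-1)}_t+c_{m-\nu-1+i}\,x_t\quad(1\leq i\leq\nu),\qquad\sigma^{(0)}_t=0 .
\]
This network is acyclic, and $\sigma^{(\nu)}_m=c''(x)$. So $c'+c''$ is observable, and Lemma \ref{lem:fourier} gives the bound. \qed

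\begin{remark}
The proof uses one topology and varies only its coefficients. Suppose instead that the network code is known and that $q$ exceeds the number of sets of $\mu$ links. Each set reveals a space of at most $\mu m+\nu$ dimensions. A vector space is not a union of fewer than $q$ proper subspaces, so $dm-\nu$ secret functionals can be chosen one by one, as in \cite{CY}. Theorem \ref{thm:main} also shows that the $n\nu$ supplementary symbols in Theorem \ref{thm:mux} are necessary if any $\tau d$ of $\tau n$ equally long messages are to be secret.
\end{remark}

For shorter blocks, the delays act like additional tapped links. The next theorem is proved in Appendix \ref{app:a}.

\begin{theorem}\label{thm:short}
Let $s=m-\nu\geq1$.
\begin{enumerate}
\item $\kb>0$ if and only if $m\geq\nu+1+\mu\lceil(\nu+1)/d\rceil$.
\item $\kb\leq m\max\{0,\ d-\lfloor\mu\nu/s\rfloor\}$.
\item If $n$ divides $s$, then $\kb\geq s\max\{0,\ d-\lfloor n\nu/s\rfloor\}$.
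\end{enumerate}
In particular, if $d$ is fixed, $n\to\infty$, $n$ divides $s$, and $n\nu/m$ tends to a non-integer $\theta$, then $\kb/m\to\max\{0,d-\lfloor\theta\rfloor\}$.
\end{theorem}

\subsection{Comparison with the random precoder}
In the scheme of \cite{MH}, each collection $S_\I$ is given by a uniformly random linear surjection. The following limit, proved in Appendix \ref{app:b}, applies to that scheme however it is analyzed.

\begin{proposition}\label{prop:random}
Let $m\geq n\nu+\mu d$ and $1\leq k\leq nm$. A uniformly random linear scheme of size $k$ is universal secure in the permanent model with probability at most $4q^{\,dm-n\nu-\mu d+2-k}$. The same bound therefore holds in the blockwise model.
\end{proposition}

For example, take $d=1$ and $m=n(\nu+1)+\nu$. The scheme (\ref{eq:scheme}) protects the optimal number $n(\nu+1)$ of symbols. A random precoder protects $\nu+3+j$ symbols with probability at most $4q^{-j}$.

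\section{Universal security in the window and permanent models}\label{sec4}
Let $\B$ contain one minimal basis, written as a $\mu\times n$ matrix, for each $\mu$-dimensional subspace of $\F_q(D)^n$ of order at most $\nu$. Then $|\B|\leq q^{\mu n(\nu+1)}$.

The output of a wiretap is $\Theta x$, where $\Theta=V+DC(I-DA)^{-1}U$ is a matrix of power series. By Lemma \ref{lem:kernel}, the rows of $\Theta$ are orthogonal to $g_1,\ldots,g_d$. Hence $\Theta=\Phi B$ for some $B\in\B$. Since $B$ has a polynomial right inverse, $\Phi$ is also a matrix of power series. It therefore suffices to hide the message, for every $B\in\B$, from $Bx\bmod D^m$ in the window model and from $Bx$ in the permanent model.

Call a subspace $R\subseteq\X_m$ a \emph{mask} of length $m$ if $x\mapsto Bx\bmod D^m$ is a bijection from $R$ to $(\F_q[D]/D^m)^\mu$ for every $B\in\B$. A linear scheme whose kernel is a mask has size $dm$ and is universal secure in the window model. Masks placed on consecutive intervals of slots form a mask, because the map is then block triangular.

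\subsection{Interleaved MRD codes}
Let $E=\F_{q^e}$ have the basis $\omega_0,\ldots,\omega_{e-1}$ over $\F_q$, and let $m=eM$. We place the coordinates of each symbol of $E$ at distance $M$ from one another, and write
\[
\hat x_t=\sum_{i=0}^{e-1}\omega_ix_{iM+t}\in E^n\quad(0\leq t<M),\qquad \hat x=\sum_{t<M}\hat x_tD^t .
\]
Call $G\in E^{n\times\mu}$ \emph{admissible} if its transpose is MRD. A superscript $(t)$ on a matrix means that its entries are raised to the power $q^t$.

Let $\varpi$ be the least positive integer such that $D^\varpi$ is congruent to a constant modulo every polynomial over $\F_q$ of degree at most $\nu$ with nonzero constant term. Companion matrices show that $\varpi\leq|\mathrm{GL}_\nu(\F_q)|$. For $\nu=1$ we have $\varpi=1$.

\begin{lemma}\label{lem:mask}
Let $G$ be admissible. The space $R=\{x\in\X_m:\hat x_t\in G_tE^\mu\text{ for }0\leq t<M\}$ is a mask in each of the following cases:
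\begin{enumerate}
\item $G_t=G$ and $|\mathrm{GL}_\nu(E)|$ divides $M$;
\item $G_t=G^{(t)}$ and $e\varpi$ divides $M$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
Since $\dim R=\mu m$, it suffices to show that $x\in R$ and $Bx\equiv0\pmod{D^m}$ imply $x=0$. Let $B$ have row degrees $\nu_l$. Let $W$ be the space of vectors in $E[D]^\mu$ whose $l$-th entry has degree less than $\nu_l$ for each $l$. We give $W$ its monomial basis, and note that $\dim_EW\leq\nu$.

The congruence gives vectors $w_0=0,w_1,\ldots,w_m\in W$, with coefficients in $\F_q$, such that $w_t+Bx_t=Dw_{t+1}$. Put $\hat w_t=\sum_i\omega_iw_{iM+t}$ for $0\leq t\leq M$, and write $\hat x_t=G_t\zeta_t$. Then
\begin{equation}\label{eq:rec}
\hat w_t+BG_t\zeta_t=D\hat w_{t+1}.
\end{equation}
Each $G_t$ is admissible. Setting $D=0$ gives $\zeta_t=-(B(0)G_t)^{-1}\hat w_t(0)$. So $\hat w_{t+1}=\Gamma_t\hat w_t$, where $\Gamma_t$ is the linear map on $W$ defined by
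\[
\Gamma_tw=D^{-1}\bigl(w-BG_t(B(0)G_t)^{-1}w(0)\bigr).
\]
This map is invertible. Indeed, $\Gamma_tw=0$ means that $w=BG_t\zeta$ for a constant vector $\zeta$. Comparing the coefficients of $D^{\nu_l}$ in row $l$ gives $B_\infty G_t\zeta=0$, where $B_\infty$ is the leading coefficient matrix of $B$. As $B_\infty$ has rank $\mu$, we get $\zeta=0$.

We claim that $\Gamma_{M-1}\cdots\Gamma_0=\gamma I$ for some $\gamma\in\F_q$. In the first case the product is $\Gamma_0^M=I$. In the second case $\Gamma_t=\Gamma_0^{(t)}$, so the product is $\Omega^{M/e}$ with $\Omega=\Gamma_{e-1}\cdots\Gamma_0$. Since $\Omega^{(1)}=\Gamma_0\Omega\Gamma_0^{-1}$, the characteristic polynomial of $\Omega$ has coefficients in $\F_q$. The claim follows from the Cayley--Hamilton theorem and the definition of $\varpi$.

Thus $\hat w_M=\gamma\hat w_0$. Because $\gamma\in\F_q$, comparing the coefficients of $\omega_i$ gives $w_{(i+1)M}=\gamma w_{iM}$. From $w_0=0$ we get $\hat w_0=0$. Equation (\ref{eq:rec}) now gives $\zeta_t=0$ for all $t$. \qed

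This removes the slack from the guarantee of \cite{MH} in the window model, for all networks with at most $\nu$ delays simultaneously.

\begin{theorem}\label{thm:winmux}
Let $\tau\geq1$ and $T=\tau n$, and let $m$ be a multiple of $4\tau T^2\varpi$. There is an explicit multiplex precoder for $T$ messages of $m/\tau$ symbols each, with no supplementary message, such that in the window model
\[
I(S_\I;Z)\leq\max\{0,\ k_\I-(n-\mu)m\}\log q
\]
for every $\mu$, every wiretap and every $\I$.
\end{theorem}

\noindent\emph{Proof.}
Regarding $\tau$ consecutive slots as one turns Eq.\ (\ref{eq:sys}) into a system of the same form, with $\tau n$ inputs, $\tau\mu$ outputs and the same state. So we may assume $\tau=1$. Take $e=2n$ and a totally MRD $n\times n$ matrix $H$ over $E$. Regard each $S_i$ as a vector $(S_{i,t})\in E^M$, and let $\hat x_t$ be the transpose of $(S_{1,t},\ldots,S_{n,t})H^{(t)}$. For $|\I|=d$, the blocks with $S_\I=0$ form a mask by the second case of Lemma \ref{lem:mask}. Each further message adds at most its own entropy. \qed

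For a single message we may take $e=n$. In particular, for $\nu=1$ we have $\kw=dm$ at $m=n^2$, whatever $q$ is.

\subsection{The optimum for long blocks}
\begin{theorem}\label{thm:long}
There is a constant $c$, depending only on $n$ and $\nu$, such that $\kw=dm$ and $\kp=dm-\nu$ for every $q$ and all $m\geq q^c$. Both values are attained by linear schemes. The bounds $\kw\leq dm$ and $\kp\leq dm-\nu$ hold for all $m\geq\nu$.
\end{theorem}

\noindent\emph{Proof.}
The matrix with rows $\epsilon_1+D^\nu\epsilon_2,\epsilon_{d+2},\ldots,\epsilon_n$ is a minimal basis and is realized with $\nu$ delays. It reveals $\mu m$ independent functionals in the window model, and $\mu m+\nu$ in the permanent model by Eq.\ (\ref{eq:onto}). Lemma \ref{lem:fourier} gives the upper bounds.

For the construction, we enlarge a mask so that different matrices $B$ annihilate linearly independent parts of it. Each part can then be used to cover the last slots against its own $B$.

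\emph{Step 1.} Let $G$ be an $n\times\mu$ matrix of indeterminates. Put
\[
\chi_B=\det BG,\qquad \chi=\prod_{B\in\B}\chi_B,\qquad P_B=\chi\cdot\bigl(I-G(BG)^{-1}B\bigr).
\]
The entries of $P_B$ and of $\chi(BG)^{-1}B$ are polynomials of degree at most $\mu|\B|$ in $G$ and at most $\nu|\B|$ in $D$. Also $BP_B=0$.

Complete $B$ to a unimodular matrix $\tilde B$ and write $\tilde BG=\binom{G_1}{G_2}$, where $G_1=BG$. This is an invertible change of variables over $\F_q[D]$. It turns $\chi_B$ into the generic determinant $\det G_1$, so $\chi_B$ is irreducible. By the Cauchy--Binet formula, $\chi_B$ determines the maximal minors of $B$. Hence no two of the $\chi_B$ are proportional. Moreover,
\[
\tilde B\,G(BG)^{-1}B\,\tilde B^{-1}=\begin{pmatrix}I&0\\ G_2G_1^{-1}&0\end{pmatrix}
\]
has a pole along $\chi_B=0$. So $\chi_B$ divides $P_{B'}$ for every $B'\neq B$, but does not divide $P_B$. The matrices $P_B$ are therefore linearly independent over $\F_q$.

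Admissibility of $G$ is the nonvanishing of the product of the $\chi_B$ over the constant matrices $B\in\B$. Let $E=\F_{q^e}$ be the smallest extension with $|E|>2\mu|\B|$. A nonzero polynomial of degree less than $|E|$ does not vanish on all of $E^{n\times\mu}$. Hence every nontrivial $\F_q$-combination of the $P_B$ is nonzero at some admissible $G\in E^{n\times\mu}$.

\emph{Step 2.} Let $M$ be the least multiple of $|\mathrm{GL}_\nu(E)|$ exceeding $\nu|\B|$. Write $m=aeM+r$ with $\nu\leq r<\nu+eM$. Put $h=\mu r$ in the window model and $h=\mu r+\nu$ in the permanent model. We need $a\geq hn|E|^{n\mu}$. This holds for $m\geq q^c$ with a suitable $c$, since $|E|$, $eM$ and $h$ are bounded by powers of $q$ whose exponents depend only on $n$ and $\nu$.

Divide the first $m-r$ slots into $a$ intervals of length $eM$. Assign a separate interval to each triple $(j,G,l)$ with $1\leq j\leq h$, $G\in E^{n\times\mu}$ admissible, and $1\leq l\leq n$. On that interval place the mask obtained from $G$ by the first case of Lemma \ref{lem:mask}. Place any such mask on each remaining interval. Together these form a mask $R_0$ of length $m-r$.

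Define $y_j,y_{B,j}\in\X_{m-r}$ as follows. On each interval $(j,G,l)$ let $\hat y_j=\chi(G)\epsilon_l$ and $\hat y_{B,j}=P_B(G)\epsilon_l$. On all other intervals let both be zero. The definition of $P_B$ gives $y_{B,j}\in y_j+R_0$. Since $B$ is defined over $\F_q$ and $BP_B=0$, we have $By_{B,j}=0$. By Step 1, the $h|\B|$ vectors $y_{B,j}$ are linearly independent. They all lie in $R_1=R_0+\langle y_1,\ldots,y_h\rangle$.

\emph{Step 3.} For each $B$ choose $v_{B,1},\ldots,v_{B,h}\in\X_r$ such that the $Bv_{B,j}$ span $(\F_q[D]/D^r)^\mu$ in the window model, or span $B\X_r$ in the permanent model. This is possible by Eq.\ (\ref{eq:onto}). By linear independence there is a linear map $\pi:R_1\to\X_r$ with $\pi(y_{B,j})=v_{B,j}$ for all $B$ and $j$. Put
\[
R=\{x+D^{m-r}\pi(x):x\in R_1\}.
\]
Because $R_0$ is a mask, $BR$ takes every value modulo $D^{m-r}$. It also contains every $D^{m-r}Bv_{B,j}$. In the window model it therefore takes every value modulo $D^m$. In the permanent model, Eq.\ (\ref{eq:onto}) shows that the members of $B\X_m$ divisible by $D^{m-r}$ form the space $D^{m-r}B\X_r$, so $BR=B\X_m$. In both cases the linear scheme with kernel $R$ is universal secure. Its size is at least $nm-\mu(m-r)-h$, which is $dm$ or $dm-\nu$, respectively. \qed

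\subsection{The block length must grow with the field}
In the permanent model, a power of $q$ in Theorem \ref{thm:long} is unavoidable for linear schemes. Our proof linearizes a determinant at a degenerate system, an idea used in pole placement \cite{RW}. It then counts points on a curve, as is done for MRD codes in \cite{BZ}. We use the Weil bound in the following form \cite{AP}: an absolutely irreducible projective plane curve of degree $\delta$ over $\F_q$ has at least $q+1-(\delta-1)(\delta-2)\sqrt q$ rational points.

\begin{theorem}\label{thm:field}
Let $d\geq2$ and $1\leq\nu\leq m$. If a linear scheme of size $dm-\nu$ is universal secure in the permanent model, then $m>q^{1/4}$.
\end{theorem}

\noindent\emph{Proof.}
Suppose that $q\geq m^4$. The kernel $R$ of the scheme has dimension $\mu m+\nu$. Let $R'\subseteq R$ be the subspace on which the last $\mu-1$ coordinates vanish. Eve can tap these coordinates, so $R$ maps onto them and $\dim R'=m+\nu$.

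Let $b$ be a row vector of degree at most $\nu$, supported on the first $d+1$ coordinates, whose entries have no common factor. A chain of delays puts $bx$ on Eve's remaining link. Security and Eq.\ (\ref{eq:onto}) give
\begin{equation}\label{eq:b}
bR'=\{w\in\F_q[D]:\deg w<m+\deg b\}.
\end{equation}
For $b_0=\epsilon_1+D^{\nu-1}\epsilon_2$, the kernel of $b_0$ on $R'$ is therefore spanned by one vector $y\neq0$. Its coordinates satisfy $y_1=-D^{\nu-1}y_2$, so $y_i\neq0$ for some $2\leq i\leq d+1$. As $\deg y_i<m\leq q$, there is $\lambda\in\F_q$ with $y_i(\lambda)\neq0$. Since $d\geq2$, we can choose $j\neq i$ with $2\leq j\leq d+1$. Put
\[
b_{u,v}=(D-\lambda)b_0+u\epsilon_i+v\epsilon_j .
\]
Let $\Delta(u,v)$ be the determinant of $b_{u,v}$ as a map from $R'$ to the polynomials of degree less than $m+\nu$. Only the first $m$ coefficients of $b_{u,v}x$ depend on $(u,v)$, so $\deg\Delta\leq m$. For $(u,v)\in\F_q^2\setminus\{0\}$, the vector $b_{u,v}$ has degree $\nu$, has first entry $D-\lambda$, and does not vanish at $\lambda$. So Eq.\ (\ref{eq:b}) gives $\Delta(u,v)\neq0$.

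Choose a basis of $R'$ that starts with $y$. Choose a basis of the target consisting of $1$ followed by multiples of $D-\lambda$. In these bases $b_{0,0}$ has the matrix $\mathrm{diag}(0,M_0)$ with $M_0$ nonsingular. Hence
\[
\Delta(u,v)=\bigl(uy_i(\lambda)+vy_j(\lambda)\bigr)\det M_0+\text{terms of higher degree}.
\]
The origin is thus a smooth point of the curve $\Delta=0$, and exactly one absolutely irreducible component passes through it. This component is fixed by the Frobenius map, so it is defined over $\F_q$. Let $\delta\leq m$ be its degree. It has one affine rational point and at most $\delta$ points at infinity. The Weil bound gives
\[
q\leq\delta+(\delta-1)(\delta-2)\sqrt q<\delta^2\sqrt q ,
\]
which contradicts $q\geq m^4$. \qed

\section{Conclusion}\label{sec5}
We have determined, for long blocks, how many symbols one encoder can keep perfectly secret in all time-invariant linear networks with at most $\nu$ delays. A delay costs nothing if Eve stops with the block, one symbol if she keeps listening, and $n-\mu$ symbols if she may change links between blocks. In the last case an explicit precoder is optimal at block length $O(n\nu)$.

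Two questions remain open. The bounds in Theorem \ref{thm:short} do not in general meet for fixed $n$. Also, the block lengths used in Section \ref{sec4} are at least exponential in $\nu$, and we do not know whether this is necessary.

\appendices
\section{Proof of Theorem \ref{thm:short}}\label{app:a}
The upper bounds follow from the next lemma. Its proof uses a reduced basis of a module of Hermite--Pad\'e approximants, as in \cite{BL}. Put $h=\lceil(\nu+1)/d\rceil$.

\begin{lemma}\label{lem:all}
If $m<\nu+1+\mu h$, then every linear functional on $\X_m$ is observable in the blockwise model.
\end{lemma}

\noindent\emph{Proof of Theorem \ref{thm:short}.}
1) Necessity follows from Lemmas \ref{lem:all} and \ref{lem:fourier}. For sufficiency, write $m=m_1+\cdots+m_n$ with nonnegative parts, of which $d$ are at most $h$ and sum to $\nu+1$, while the other $\mu$ are at least $h$. Any $d$ parts then sum to at least $\nu+1$. Put $t_j=m_1+\cdots+m_{j-1}$ and
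\[
\phi(x)=\sum_{j:\,m_j>0}(x_{t_j})_j .
\]
If this scheme of size one is insecure, then $\phi$ vanishes on $N$ for some wiretap. Take $g_i$ and $\kappa_i$ from Lemma \ref{lem:kernel}. If $\kappa_i<m_j$, then $t_j<m-\kappa_i$, and so $0=\phi(D^{t_j}g_i)=g_i(0)_j$. Since the $g_i(0)$ are independent, there are distinct $j_1,\ldots,j_d$ with $g_i(0)_{j_i}\neq0$. Hence $\sum_i\kappa_i\geq\sum_im_{j_i}\geq\nu+1$, a contradiction.

2) Let $j=\min\{d,\lfloor\mu\nu/s\rfloor\}$. The case $j=0$ follows from Theorem \ref{thm:main}. Otherwise $s\leq\mu\nu/j$, so Lemma \ref{lem:all} applies with $(n,d)$ replaced by $(\mu+j,j)$. All functionals of the first $\mu+j$ coordinates are therefore observable, and Lemma \ref{lem:fourier} gives $\kb\leq(d-j)m$.

3) Let $s=nf$ and $j=\lfloor\nu/f\rfloor$, and assume $j<d$. Let $H$ be a $d\times n$ Moore matrix built from a basis of $\F_{q^n}$, with rows numbered from $0$. Let $H'$ consist of its first $d-j$ rows. Take $\phi(x)=H'x(\alpha)$, where $\alpha$ has degree $s$ over $\F_q$. As in Section \ref{sec32}, it suffices to show that $H'K(\alpha)$ has independent rows.

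Suppose that they are dependent. Raising all entries to the power $q^i$ shows that rows $i,\ldots,i+d-j-1$ of $HK(\alpha^{q^i})$ are dependent, for $0\leq i\leq j$. So the nonzero polynomial $\det HK(D)\in\F_{q^n}[D]$ vanishes at $\alpha^{q^{i+nl}}$ for $0\leq i\leq j$ and $0\leq l<f$. These are $(j+1)f>\nu$ distinct roots, whereas its degree is at most $\nu$.

For the final statement, note that $s/m\to1$ and that both $\mu\nu/s$ and $n\nu/s$ tend to $\theta$. \qed

\noindent\emph{Proof of Lemma \ref{lem:all}.}
Let $c(x)=\sum_tc_tx_t$ and $\tilde c=\sum_tc_tD^{m-t}$, so that $c(x)$ is the coefficient of $D^m$ in $\tilde cx$. The module
\[
\{(g,\rho)\in\F_q[D]^n\times\F_q[D]:\rho\equiv\tilde cg\pmod{D^{m+1}}\}
\]
has rank $n+1$ and determinant $D^{m+1}$. Reducing a basis until its leading coefficient vectors are independent gives a basis $(g_i,\rho_i)$ whose degrees $\kappa_i$ sum to $m+1$. The coefficients of $D^{\kappa_i+1},\ldots,D^m$ in $\tilde cg_i$ vanish, so
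\begin{equation}\label{eq:rel}
c(D^jg_i)=0\qquad(0\leq j<m-\kappa_i).
\end{equation}

Every $g$ occurs in the module, so the $g_i(0)$ span $\F_q^n$. Since $\tilde c(0)=0$, the basis vectors of degree zero have $\rho_i=0$, and their parts $g_i$ are independent. Extend them to $n$ basis vectors with independent $g_i(0)$. The omitted vector has positive degree, so the chosen ones have degrees $\kappa_1\leq\cdots\leq\kappa_n$ of sum at most $m$. If $\kappa_1+\cdots+\kappa_d\geq\nu+1$, then $\kappa_d\geq h$ and $m\geq\nu+1+\mu h$, contrary to the assumption. Hence $\kappa_1+\cdots+\kappa_d\leq\nu$.

Put $K=[g_1\cdots g_d]$ and choose a constant $n\times\mu$ matrix $J$ with $[K(0)\ J]$ nonsingular. The power series equation $x=Ku+Jz$ determines $(u_t,z_t)$ linearly from $x_t$ and the previous $\kappa_i$ values of the $i$-th coordinate of $u$, for $1\leq i\leq d$. Storing these at most $\nu$ values as the state gives a wiretap with output $z$. If $z_0=\cdots=z_{m-1}=0$ and $\sigma_m=0$, then $x$ is a combination of the $D^jg_i$ with $j<m-\kappa_i$. By Eq.\ (\ref{eq:rel}), $c$ vanishes on $N$. \qed

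\section{Proof of Proposition \ref{prop:random}}\label{app:b}
Split $x_t$ into $x'_t\in\F_q^\mu$ and $x''_t\in\F_q^d$. Fix a primitive element $\lambda$ of $\F_{q^\nu}$, and let $\mathrm{Tr}$ be the entrywise trace to $\F_q$. For $V_0\in\F_q^{\mu\times d}$, a nonzero column $u\in\F_{q^\nu}^\mu$ and a nonzero row $v\in\F_{q^\nu}^d$, consider the wiretap with state in $\F_{q^\nu}$ given by
\[
\sigma_{t+1}=\lambda\sigma_t+vx''_t,\qquad z_t=x'_t+V_0x''_t+\mathrm{Tr}(u\sigma_t).
\]
Its outputs for $t\geq m$ determine $\sigma_m$. The vector $(z_0,\ldots,z_{m-1},\sigma_m)$ takes every value, since $x''$ controls $\sigma_m$ and $x'$ then controls the outputs. So this wiretap reveals a space of functionals of dimension $\mu m+\nu$.

Its impulse response determines $V_0$ and the rank-one matrix $uv$. The number of such rank-one matrices is
\[
\frac{(q^{\nu\mu}-1)(q^{\nu d}-1)}{q^\nu-1}\geq q^{(n-1)\nu-1}.
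\]
We can therefore select $L=q^{\mu d+(n-1)\nu-1}$ wiretaps with distinct transfer matrices. These matrices have the form $[I\ *]$, so their kernels over $\F_q(D)$ are distinct.

Apply Lemma \ref{lem:kernel} to two of the selected wiretaps. The $d$ vectors of the first, together with a suitable vector of the second, are independent over $\F_q(D)$. Their shifts show that the sum of the two spaces $N$ has dimension at least $(d+1)m-2\nu$. So the functionals revealed by both wiretaps form a space of dimension at most $(\mu-1)m+2\nu$. Since $Lq^{\nu-m}\leq1/2$, the number of nonzero observable functionals is at least
\[
L(q^{\mu m+\nu}-1)\bigl(1-\tfrac12Lq^{\nu-m}\bigr)\geq\tfrac12q^{\mu m+n\nu+\mu d-1}.
\]

Let $Y$ count the one-dimensional spaces of observable functionals that lie in the row space of $\phi$. Security requires $Y=0$. Each one-dimensional space lies in the row space with probability $(q^k-1)/(q^{nm}-1)\geq q^{k-nm}/2$, so
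\[
\mathbf{E}Y\geq\tfrac14q^{\,k-dm+n\nu+\mu d-2}.
\]
Given that one of them lies there, another does so with probability $(q^k-q)/(q^{nm}-q)$, which is no larger than the unconditional probability. Thus $\mathrm{Var}\,Y\leq\mathbf{E}Y$, and Chebyshev's inequality gives $\Pr[Y=0]\leq1/\mathbf{E}Y$. \qed

\begin{thebibliography}{99}
\bibitem{CY} N.~Cai and R.~W. Yeung, ``Secure network coding on a wiretap network,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{SK} D.~Silva and F.~R. Kschischang, ``Universal secure network coding via rank-metric codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011, arXiv:0809.3546.
\bibitem{KYO} D.~Kobayashi, H.~Yamamoto, and T.~Ogawa, ``Secure multiplex coding attaining channel capacity in wiretap channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{MH} R.~Matsumoto and M.~Hayashi, ``Secure multiplex network coding,'' in \emph{Proc. NetCod}, 2011, arXiv:1102.3002.
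\bibitem{KMU} J.~Kurihara, R.~Matsumoto, and T.~Uyematsu, ``Relative generalized rank weight of linear codes and its applications to network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015, arXiv:1301.5482.
\bibitem{MM} U.~Mart\'inez-Pe\~nas and R.~Matsumoto, ``Relative generalized matrix weights of matrix codes for universal security on wire-tap networks,'' arXiv:1612.01888.
\bibitem{MH17} R.~Matsumoto and M.~Hayashi, ``Universal secure multiplex network coding with dependent and non-uniform messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017, arXiv:1111.4174.
\bibitem{SMU} E.~Shioji, R.~Matsumoto, and T.~Uyematsu, ``Vulnerability of MRD-code-based universal secure network coding against stronger eavesdroppers,'' \emph{IEICE Trans. Fundamentals}, vol.~E93-A, 2010, arXiv:1003.1787.
\bibitem{MK} U.~Mart\'inez-Pe\~nas and F.~R. Kschischang, ``Reliable and secure multishot network coding using linearized Reed--Solomon codes,'' arXiv:1805.03789.
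\bibitem{Forney} G.~D. Forney, Jr., ``Minimal bases of rational vector spaces, with applications to multivariable linear systems,'' \emph{SIAM J. Control}, vol.~13, 1975.
\bibitem{Gab} E.~M. Gabidulin, ``Theory of codes with maximum rank distance,'' \emph{Probl. Inf. Transm.}, vol.~21, 1985.
\bibitem{XM} G.-Z. Xiao and J.~L. Massey, ``A spectral characterization of correlation-immune combining functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.
\bibitem{RW} J.~Rosenthal and X.~A. Wang, ``Output feedback pole placement with dynamic compensators,'' \emph{IEEE Trans. Autom. Control}, vol.~41, 1996.
\bibitem{BZ} D.~Bartoli and Y.~Zhou, ``Exceptional scattered polynomials,'' \emph{J. Algebra}, vol.~509, 2018.
\bibitem{AP} Y.~Aubry and M.~Perret, ``A Weil theorem for singular curves,'' in \emph{Arithmetic, Geometry and Coding Theory}, de Gruyter, 1996.
\bibitem{BL} B.~Beckermann and G.~Labahn, ``A uniform approach for the fast computation of matrix-type Pad\'e approximants,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~15, 1994.
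\end{thebibliography}

\end{document}
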